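# Nondominated Superadditive Lifting Functions: Parallel and Quasi-Polynomial Constructions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to construct the functions on which sequence independent lifting relies: superadditive functions that lie below the lifting function of a seed inequality and cannot be increased. We give three general constructions for tight seeds over bounded mixed integer sets with $m$ nonnegative linking rows. First, if the columns to be lifted are all $N$ integer points of the box below the right-hand side, then with high probability $O(\log^3 N)$ rounds of sequence independent lifting turn a facet into a facet. Second, if the lifting function is given by a list of $n$ seed solutions and has values in $\{0,\dots,r\}$, then a nondominated function can be evaluated at any column with $(n+1)^{O(\log^2(2mr))}$ operations, for any number of rows. Third, if there is one row and the lifting function consists of $n$ steps of arbitrary widths and heights, then there is a nondominated, extreme function with $2^{O(\log^7 n)}$ steps, and it can be found in expected time of the same order. Lifting the columns in decreasing order can produce exponentially many steps.

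## 1 Introduction

*Lifting* extends a valid inequality, the *seed*, to variables that it does not contain. Sequential lifting, developed by Padberg [1973] and Wolsey [1976], can carry facets to facets, but each coefficient depends on all earlier ones. Wolsey [1977] showed that this dependence disappears when the lifting function $f$ of the seed is superadditive.

Since $f$ is seldom superadditive, Gu, Nemhauser, and Savelsbergh [2000] proposed replacing it by a superadditive function $g\le f$. They identified two properties that a good $g$ should have, *nondominance* and *maximality*, and exhibited a function with both for knapsack covers. For a general seed they gave the superadditive function $\gamma(z)=\min_u\{f(z+u)-f(u)\}$, which may be dominated. Atamtürk [2004] extended the framework to general integer variables.

Good functions have since been derived for one family of seeds at a time. Examples are the functions of Gu, Nemhauser, and Savelsbergh [1999] for flow covers, of Letchford and Souli [2019] and Prasad, Vitercik, Balcan, and Sandholm [2024] for knapsack covers, and of Zeng and Richard [2007] for structured problems with several rows. Such derivations are delicate: Prasad et al. found that a family proposed in the paper of 2000 is not always superadditive. Marchand and Wolsey [1999] avoid approximation for a particular mixed knapsack set by lifting in groups, each of which lifts independently of the sequence.

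Two questions arise. Can a nondominated function be constructed efficiently without special knowledge of the seed? Can exact lifting always be organized into a few sequence independent groups? The obvious general method lifts every possible integer column in turn. Its running time is exponential both in the number of rows and in the length of the data, and we know of no published general method that avoids this.

In this paper, we prove three results on these questions. Each produces a nondominated and maximal function.

* For any tight seed, mixed integer seeds included, all $N$ integer columns below the right-hand side can be lifted exactly in $O(\log^3N)$ sequence independent groups (Theorem 3).
* For any number $m$ of rows, if $f$ is given by $n$ seed solutions and has values in $\{0,\dots,r\}$, a fixed recursion of depth $O(\log^2(2mr))$ gives each coefficient in quasi-polynomial time (Theorem 4).
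* For one row, if $f$ has $n$ steps of arbitrary widths and heights, an extreme function can be written down in expected quasi-polynomial time (Theorem 5).

The last two operation counts do not depend on the size of the constraint coefficients. We do not know whether they can be made polynomial. For seeds with continuous variables, our exact result is the first one, and the second holds up to an arbitrarily small additive error in the sense of Corollary 1. We make no claim about practical running times.

In Section 2, we show that only pairs of columns matter when large columns are treated before small ones. In Section 3, we introduce rounds of lifting and prove the first result. Sections 4 and 5 contain the second and third.

## 2 Lifting

Let $X^0$ be a compact mixed integer set of nonnegative vectors with $0\in X^0$. Its points satisfy $m$ linking rows $Av\le d$, where $A\ge0$ and $d>0$. Let the seed $\alpha v\le\alpha_0$ be valid for $X^0$ and *tight*, that is, satisfied at equality by some point of $X^0$. The *lifting function* on $Z=[0,d]$ is

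$$f(z)=\min\{\alpha_0-\alpha v:\ v\in X^0,\ Av\le d-z\}.$$

It is nondecreasing and $f(0)=0$. We put $f=+\infty$ outside $Z$. In the *discrete case*, $d$ is integral and $Z$ denotes only the integer points of $[0,d]$. Logarithms are to base 2.

If $X^0$ is finite, then

$$f(z)=\min\{c_i:\ z\le t_i,\ 1\le i\le n\},\tag{1}$$

where $(t_i,c_i)=(d-Av^i,\ \alpha_0-\alpha v^i)$ for suitable $v^1,\dots,v^n\in X^0$. We call these pairs *corners*. Only Pareto optimal solutions need to be listed.

**Definition.** A function $g:Z\to\mathbb R$ is a *superadditive valid lifting function* if $g\le f$ and $g(x)+g(y)\le g(x+y)$ whenever $x,y,x+y\in Z$. It is *nondominated* if no other such function $g'$ satisfies $g'\ge g$. It is *extreme* if it is not the average of two different such functions.

Suppose that nonnegative integer variables $\lambda_j$ with columns $a_j\in Z$ are added to the linking rows. Then

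$$\alpha v+\sum_j g(a_j)\lambda_j\le\alpha_0\tag{2}$$

is valid, because $\sum_j g(a_j)\lambda_j\le f(\sum_j a_j\lambda_j)\le\alpha_0-\alpha v$.

Following Gu, Nemhauser, and Savelsbergh [2000], let $E$ be the set of points at which no sequence of liftings changes the value of the lifting function, and call $g$ *maximal* if $g=f$ on $E$. Lifting one binary variable with column $u$ and coefficient $f(u)$ shows that

$$f(z)\le f(z+u)-f(u)\qquad(z\in E,\ u\in Z).\tag{3}$$

**Definition.** The *conjugate* of $h:Z\to\mathbb R$ is $h^*(z)=\inf_{u\in Z}\{f(z+u)-h(u)\}$.

If $f$ is given by (1) and $h$ is nondecreasing, then

$$h^*(z)=\min\{c_i-h(t_i-z):\ z\le t_i\}.\tag{4}$$

**Proposition 1** *A superadditive valid lifting function with $g=g^*$ is nondominated and maximal.*

**Proof.** If $g'\ge g$ is superadditive and valid, then $g'(z)\le f(z+u)-g'(u)\le f(z+u)-g(u)$ for all $u$. Hence $g'\le g^*=g$. For $z\in E$, (3) gives $g(z)=g^*(z)\ge f^*(z)\ge f(z)$. $\square$

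The equation $g=g^*$ plays the role of the symmetry condition of Gomory and Johnson [1972]. With a single symmetry, it can be enforced by reflecting one half of a superadditive function; see Clautiaux, Alves, and Valério de Carvalho [2010]. Here every corner supplies a symmetry, and these compete with each other.

Define the *size* of $z$ as $|z|=\frac1m\sum_k z_k/d_k$. The *layers* $L_j$ and their unions $M_j$ are

$$L_j=\{z\in Z:\ 2^{-j}<|z|\le2^{1-j}\},\qquad M_j=\{0\}\cup L_1\cup\dots\cup L_j .$$

The next theorem removes the need to verify superadditivity.

**Theorem 1** *Suppose that $g(0)=0$ and*

$$g(x)+g(y)\le f(x+y)\qquad(x,y\in Z),\tag{5}$$

$$g(w)=\inf_{u\in M_j}\{f(w+u)-g(u)\}\qquad(j\ge1,\ w\in L_j).\tag{6}$$

*Then $g$ is a superadditive valid lifting function and $g=g^*$. In particular, $g$ is nondominated and maximal.*

**Proof.** Inequality (5) gives $g\le f$ and $g\le g^*$. Equation (6), together with $g^*(0)\le0$, gives $g\ge g^*$.

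Let $x\in L_i$ and $y\in L_j$ with $j\le i$ and $w=x+y\in Z$. We prove $g(x)+g(y)\le g(w)$ by induction on $i+j$. Let $w\in L_l$. Then $l<i$: this is clear if $j<i$, and if $j=i$ then $|w|>2^{1-i}$.

Take $u\in M_l$ with $w+u\in Z$. We have $g(y)+g(u)\le g(y+u)$, trivially if $u=0$, and otherwise by induction because $j+l<j+i$. Therefore, by (5),

$$g(x)+g(y)+g(u)\le g(x)+g(y+u)\le f(w+u).$$

Taking the infimum over $u$ and using (6) gives $g(x)+g(y)\le g(w)$. $\square$

The sum of two points of $L_1$ lies outside $Z$, so (6) forces $g=f$ on $L_1$. This limits the number of layers that matter.

**Proposition 2** *Suppose that $f$ takes at most $q$ values on $Z$, and let $J=\lceil\log(4mq)\rceil$. For each $w\in Z\setminus M_J$ there is a $u\in L_1$ with $f(w+u)=f(u)$. Consequently, if $g(0)=0$ and $g$ satisfies (5) and (6) on $M_J$, then its extension by zero satisfies them on $Z$.*

**Proof.** Since $|w|\le1/(4mq)$, we have $qw\le d/4$. Thus the $q+1$ points $d,d-w,\dots,d-qw$ lie in $L_1$. The function $f$ is monotone along them, so it agrees at two consecutive ones.

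For the extension, (5) holds whenever one term is zero, because $g\le f$ and $f$ is nondecreasing. The point $u$ just found gives (6) at $w$. $\square$

## 3 Lifting in rounds

### 3.1 Rounds

We assign values to $g$ one layer at a time, in the order $L_1,L_2,\dots$. Let $\Lambda$ be the set of points already *lifted*. Initially $\Lambda=\{0\}$ and $g(0)=0$. The points of the current layer outside $\Lambda$ are *free*. Put

$$U(x)=\min\Big\{\tfrac12f(2x),\ \inf_{u\in\Lambda}\{f(x+u)-g(u)\}\Big\}.\tag{7}$$

A general integer variable with column $x$ cannot receive a coefficient larger than $U(x)$.

**Definition.** Points $x,y$ of the current layer are *in conflict* if $U(x)+U(y)>f(x+y)$. A *round* chooses a set $S$ of free points with no conflict among them, sets $g=U$ on $S$, and adds $S$ to $\Lambda$.

Rounds preserve (5) on $\Lambda$. The function $U$ is nonnegative and nondecreasing, and it can only go down as $\Lambda$ grows. It follows that $U=g$ on $\Lambda$, that lifted points are in no conflict, and that new conflicts never appear within a layer.

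**Theorem 2** *If every layer is exhausted by finitely many rounds, then the resulting $g$ is a superadditive valid lifting function that is nondominated, maximal, and extreme. In the discrete case, introduce one general integer variable for each nonzero column in $Z$. If the seed defines a facet of $\mathrm{conv}(X^0)$, then (2) defines a facet of the convex hull of the enlarged set.*

**Proof.** Condition (5) holds. When $w\in L_j$ is lifted, $\Lambda\subseteq M_j$. So (6) follows from (5) and (7), where we take $u=w$ if $g(w)=f(2w)/2$. Hence Theorem 1 applies.

Suppose that $g=(g_1+g_2)/2$ with both functions superadditive and valid. Both are at most 0 at the origin, so both vanish there. If they agree with $g$ on $\Lambda$, then both are at most $U=g$ on the next set $S$, and so they agree with $g$ on $S$. By induction $g_1=g_2$.

In the discrete case, the minimum in (7) is attained. Thus, for each column $x\ne0$, some feasible solution satisfies (2) at equality, has $\lambda_x>0$, and otherwise uses only seed variables and columns from earlier rounds. Taken in the order of lifting, each of these solutions raises the dimension of the face by one. The face is proper because the seed defines a proper face. $\square$

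Thus every point of $S$ receives its maximum lifting coefficient, whatever order is used inside $S$. A round is an exact sequence independent lifting step.

**Example.** Consider the cover with weights $8,7,6,4$ and $d=22$ from Gu, Nemhauser, and Savelsbergh [2000]. Its corners are $(5,0),(12,1),(18,2),(22,3)$. The first round sets $g=f$ on $L_1=(11,22]$. On $L_2=(5.5,11]$, the bound $U$ is then $0$ below 6, $\frac12$ at 6, and $1$ above 6. There is no conflict, so one round exhausts $L_2$. On all later layers $U=0$.

### 3.2 Random rounds

We now describe how to choose the rounds within a layer. The marking rule is adapted from the independent set algorithms of Luby [1986] and Alon, Babai, and Itai [1986]. Setting aside points of high degree follows Barenboim, Elkin, Pettie, and Schneider [2016]. In our setting, lifting a point does not remove its neighbors. It only lowers their bounds.

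Assume that $f$ and $U$ take finitely many values. Suppose that the free points are partitioned into finitely many *cells*, that there is no conflict inside a cell, and that each point is in conflict with points of at most $\Delta_0$ cells.

Initially all free points are *active*. A point remains active until it is lifted or *set aside*. The *degree* of an active point is the number of cells containing an active point in conflict with it. Degrees never increase.

**Marking procedure.** There are $\Phi=\lfloor\log\Delta_0\rfloor+1$ phases, with parameters $\Delta=\Delta_0,\lfloor\Delta_0/2\rfloor,\dots,1$. Each phase has two steps.

1. Repeat $T$ times: mark each cell independently with probability $1/(4\Delta)$, and lift every active point of a marked cell that is in conflict with no active point of a marked cell.
2. Set aside all active points of degree greater than $\lfloor\Delta/2\rfloor$.

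After the last phase all active points have degree zero, and we lift them in one more round. Throughout a phase, all degrees are at most $\Delta$.

**Lemma 1** *Condition on the history before a round of step 1, and let $x$ be active with degree greater than $\lfloor\Delta/2\rfloor$. There is an event of probability at least $1/16$ on which the round reduces the degree of $x$ to at most $\lfloor\Delta/2\rfloor$. This event depends only on the marks of cells that can be reached from $x$ by at most two conflicts.*

**Proof.** From each cell counted in the degree of $x$, choose an active point $y$ in conflict with $x$ that minimizes $f(x+y)-U(y)$. Number the chosen points $y_1,y_2,\dots$ in nondecreasing order of this quantity.

If $y_k$ is lifted, then $U(x)$ falls to at most $f(x+y_k)-U(y_k)$. This removes all conflicts between $x$ and the active points in the cells of $y_k,y_{k+1},\dots$. The degree of $x$ is then at most $k-1$.

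For $k\le\lfloor\Delta/2\rfloor+1$, consider the event that the cell of $y_k$ is marked and no other cell counted in the degree of $x$ or of $y_k$ is marked. On this event $y_k$ is lifted. Its probability is at least

$$\frac1{4\Delta}\Big(1-\frac{2\Delta}{4\Delta}\Big)=\frac1{8\Delta}.$$

These events are disjoint and there are more than $\Delta/2$ of them. Their union is the required event. $\square$

**Theorem 3** *In the discrete case, let $N=|Z|$. With probability at least $1-1/N$, the marking procedure lifts all of $Z$ in $O(\log^3N)$ rounds, and the result has all the properties in Theorem 2. Given the table of $f$, the computation takes polylogarithmic parallel time with polynomially many arithmetic operations in $N$.*

**Proof.** Every nonzero point has size at least $N^{-2}$, so there are $O(\log N)$ nonempty layers. In each layer use singleton cells, $\Delta_0=N$, and $T=33\lceil\log N\rceil$.

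Since $(15/16)^{11}<1/2$, Lemma 1 shows that a given point is set aside in a given phase with probability at most $N^{-3}$. There are $N$ points, and each takes part in $\Phi\le N$ phases. So no point is set aside, with probability at least $1-1/N$.

Each layer uses $\Phi T+1=O(\log^2N)$ rounds. In a round, (7) and the conflicts are computed by examining all pairs of points in parallel. $\square$

## 4 Seeds with small integer values

In this section the number of rows is arbitrary and $Z$ is never enumerated. We assume that $f$ has values in $\{0,\dots,r\}$ with $r\ge1$. This holds for every pure integer seed with integer coefficients and $\alpha_0\le r$, for instance for cover and rank inequalities.

The construction repeatedly averages a function with its conjugate. Dress [1984] used such averaging for tight extensions of metric spaces. Theorem 1 will supply superadditivity, and rounding will make the process terminate exactly.

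Let $J=\lceil\log(4m(r+1))\rceil$ and $g_0=0$. For $j=1,\dots,J$, we obtain $g_j$ from $g_{j-1}$ as follows. Put $\delta=2^{1-j}$. Write $h^\#$ for the function that equals $h^*$ on $L_j$ and $g_{j-1}$ elsewhere.

1. Start with $h=g_{j-1}$ and repeat $\lceil\log(r/\delta)\rceil$ times the update
$$h\leftarrow\delta\Big\lfloor\frac{h+h^\#}{2\delta}\Big\rfloor .$$
2. Set $g_j=\frac12(h^\#+h^{\#\#})$.

**Theorem 4** *If $f$ has values in $\{0,\dots,r\}$, then $g_J$ is a nondominated and maximal superadditive valid lifting function. It is obtained by $O(\log^2(2mr))$ conjugations. If $f$ is given by $n$ corners, then $g_J(z)$ can be computed for any $z\in Z$ with $(n+1)^{O(\log^2(2mr))}$ arithmetic operations.*

**Proof.** We show by induction that $g_j$ is nonnegative and nondecreasing, vanishes at 0 and outside $M_j$, has values in $2^{-j}\mathbb Z$, satisfies (5), and satisfies (6) on the first $j$ layers. All of this holds for $g_0$.

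*1. The operator $\#$.* For $x\in L_j$ let

$$V(x)=\min_{u\in M_{j-1}}\{f(x+u)-g_{j-1}(u)\},$$

so that $0\le V\le f$. If $h=g_{j-1}$ outside $L_j$, then

$$h^\#(x)=\min\Big\{V(x),\ \min_{y\in L_j}\{f(x+y)-h(y)\}\Big\}\qquad(x\in L_j).\tag{8}$$

Indeed, a point $u\notin M_j$ contributes $f(x+u)\ge f(x)\ge V(x)$. All minima here are attained, since the functions involved take finitely many values.

Let $\mathcal H$ consist of the functions that equal $g_{j-1}$ outside $L_j$, have values in $\delta\mathbb Z$, and satisfy $0\le h\le V$ on $L_j$. By (8), the operator $\#$ maps $\mathcal H$ into itself, reverses order, and satisfies $h\le h^{\#\#}$. Hence $h^{\#\#\#}=h^\#$.

For $x,y\in L_j$, both $h(x)+h^\#(y)$ and $h^\#(x)+h(y)$ are at most $f(x+y)$. Therefore $(h+h^\#)/2$ satisfies (5) on $L_j$ for every $h\in\mathcal H$.

*2. The gap closes.* Initially $h\in\mathcal H$ and $h\le h^\#$. By the preceding paragraph, an update preserves both properties. It does not decrease $h$, so it does not increase $h^\#$. Thus a gap $h^\#(x)-h(x)=k\delta$ is replaced by a gap of at most $\lceil k/2\rceil\delta$. The initial gap is at most $r$, so after step 1 we have $h\le h^\#\le h+\delta$.

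*3. Conditions (5) and (6).* Put $a=h^\#$ and $b=a^\#$. Then $h\le b\le a\le b+\delta$ and $b^\#=a$. The function $g_j=(a+b)/2$ satisfies (5) on $L_j$ and is at most $V$ there. So it satisfies (5) on $Z$.

It remains to show that $g_j^\#(x)\le g_j(x)$ for $x\in L_j$. If $a(x)=b(x)$, then

$$g_j^\#(x)\le b^\#(x)=a(x)=g_j(x).$$

Otherwise $b(x)=a(x)-\delta<V(x)$. By (8), there is a $y\in L_j$ with $b(x)+a(y)=f(x+y)$. Then

$$g_j(x)+g_j(y)\ge\big(b(x)+\tfrac\delta2\big)+\big(a(y)-\tfrac\delta2\big)=f(x+y),$$

as required.

*4. Monotonicity.* Conjugates are nondecreasing, and averaging and rounding preserve this property. Hence every function built in stage $j$ is nondecreasing on $L_j$, where it lies between 0 and $V$. If $x\in L_j$ and $w\ge x$ lies in an earlier layer, then $V(x)\le g_{j-1}(w)$, by (6) and the monotonicity of $f$. So every function built is nondecreasing on $Z$. This completes the induction.

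*5. Conclusion.* By Proposition 2, Theorem 1 applies to $g_J$. Stage $j$ uses $O(j+\log r)$ conjugations, which gives the stated total.

By part 4, formula (4) applies to each conjugation. Thus a value of any function in the construction is obtained from at most $n+1$ values of earlier functions with $O(nm)$ further operations. The recursion has depth $O(\log^2(2mr))$, and the bound follows. $\square$

The construction uses only that $f$ is nondecreasing, vanishes at 0, and has values in $\{0,\dots,r\}$. It therefore applies approximately to every tight seed.

**Corollary 1** *For any tight mixed integer seed and $0<\varepsilon\le f(d)$, a total of $O(\log^2(2mf(d)/\varepsilon))$ conjugations with respect to $\lfloor f/\varepsilon\rfloor$ gives a superadditive valid lifting function $g$ with the following property. Every superadditive valid lifting function $g'\ge g$ satisfies $g'\le g+\varepsilon$.*

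**Proof.** Apply the construction to $\lfloor f/\varepsilon\rfloor$ and multiply the result by $\varepsilon$. The conjugate of this function $g$ with respect to $f$ is at most $g+\varepsilon$. As in Proposition 1, $g'\le g^*$. $\square$

## 5 Seeds for a single row

We now take $m=1$ and let $f$ be given by $n\ge2$ corners, with no restriction on the sizes of the numbers $t_i$ and $c_i$. Every nondecreasing step function of the form (1) with $f(0)=0$ arises from a seed in which at most one of $n$ binary variables may be chosen.

The bound of Theorem 4 is exponential here when the $c_i$ have many digits. Theorem 2 suggests lifting the columns from largest to smallest, but this can be exponential as well.

**Example.** Fix $k\ge2$ and $d=31$. Put $p_j=10+4^{-j}$, $b_j=2k-j$, and $\eta_j=4^{-k-j-1}$. Take the following $3k+2$ corners:

$$(0,0),\quad(p_1,b_1),\quad(21,5k),\quad(31,10k),$$
$$(p_j+4^{-j},\ b_j+1)\qquad(1\le j\le k),$$
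$$(p_j+p_{j+1},\ 2b_j),\quad(p_j+p_{j+1}+\eta_j,\ 2b_j+2^{-j})\qquad(1\le j<k).$$

Lift the multiples of $4^{-2k}$ one at a time in decreasing order. By (7),

$$g(x)=\min\Big\{f(x),\ \tfrac12f(2x),\ \min_{t_i>2x}\{c_i-g(t_i-x)\}\Big\}.$$

Let $\varphi_j(s)=g(p_j+s)-b_j$ for $|s|\le4^{-k-1}+\eta_j+\dots+\eta_{k-1}$. Near $p_1$ the term $f(x)$ is the smallest, so $\varphi_1$ jumps from 0 to 1 at the origin.

Near $p_{j+1}$, the bound $g\le f$ shows that every term is at least $b_j$, except possibly the terms of the two corners with index $j$ in the last line of the list. Writing $\psi(s)=1-\varphi_j(-s)$, we obtain

$$\varphi_{j+1}(s)=\min\{\psi(s),\ \psi(s-\eta_j)+2^{-j}\}.$$

By induction, the jumps of $\varphi_j$ have height $2^{1-j}$ and are at least $4\eta_j$ apart, and this operation splits each into two jumps at distance $\eta_j$. Hence $g$ has at least $2^{k-1}$ jumps.

A different order always avoids this growth.

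**Theorem 5** *Let $m=1$ and let $f$ be given by $n\ge2$ corners. There is a superadditive valid lifting function on the real interval $[0,d]$ that is nondominated, maximal, and extreme, and is a step function with $2^{O(\log^7n)}$ breakpoints. A randomized algorithm, whose output is always correct, constructs it with an expected number $2^{O(\log^7n)}$ of arithmetic operations.*

The marking procedure alone does not prove this. Each round may multiply the number of intervals by $n$, while it reduces the failure probability only by a constant factor. We therefore allow some points to be set aside, and show that they can be divided into few classes without conflicts.

Fix the current layer $L_j$, and suppose that $g$ is a step function on $M_{j-1}$. Let $\rho_i(x)=t_i-x$; we call these maps *reflections*. Put $h(z)=\max\{g(u):u\in\Lambda,\ u\le z\}$. Since $g=U$ on $\Lambda$ and $U$ is nondecreasing, $h=g$ on $\Lambda$. Formula (7) becomes

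$$U(x)=\min\Big\{\tfrac12f(2x),\ \min_{t_i\ge x}\{c_i-h(\rho_i(x))\}\Big\}.\tag{9}$$

**Lemma 2** *Let $Q\subseteq L_j$ be an open interval whose right endpoint is lifted. Suppose that $y\in Q$ is in conflict with $x$, and choose $i$ with $x+y\le t_i$ and $f(x+y)=c_i$. Then $\rho_i(x)\in Q$.*

**Proof.** We have $\rho_i(x)\ge y$. Let $p$ be the right endpoint of $Q$. If $\rho_i(x)\ge p$, then

$$U(x)+U(y)\le U(x)+g(p)\le f(x+p)\le c_i,$$

which contradicts the conflict. $\square$

The next lemma is a form of the fractional cascading argument of Chazelle and Guibas [1986].

**Lemma 3** *Every finite set $P\subseteq[0,d]$ containing $0$ and $d$ can be enlarged to a set $C\subseteq[0,d]$ with $|C|\le(n+1)|P|$ such that $|\rho_i(Q)\cap C|\le2n$ for every $i$ and every component $Q$ of $[0,d]\setminus C$.*

**Proof.** Start with $C=P$ and consider the potential

$$\sum_{Q}\sum_i\max\{0,\ |\rho_i(Q)\cap C|-n\},$$

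which is at most $n|P|$. If $\rho_i(Q)$ contains more than $2n$ points of $C$, choose one of them, say $p$, with at least $n$ of them on each side. Add $\rho_i(p)$ to $C$.

Splitting $Q$ lowers the potential by at least $n+1$. Counting the new point raises it by at most one for each reflection. Hence at most $n|P|$ points are added. $\square$

We use the parameters

$$D=3n^2+1,\qquad \Phi=\lfloor\log n\rfloor+1,\qquad R=\kappa\lceil\log n\rceil,$$
$$T=11\big(R\lceil\log(n+1)\rceil+\Phi+1\big),\qquad H=2\Phi(T+1)+R+2,\qquad\tau=\lceil3H\log D\rceil+4 .$$

Here $\kappa$ is an absolute integer constant. Since $\tau=O(\kappa\log^4n)$, we can choose it so that $\tau D^4\le2^R$ for all $n\ge2$. Then $H=O(\log^3n)$ and $\tau=O(\log^4n)$. The choice of $T$ ensures that

$$(n+1)^R\,\Phi\,(15/16)^T\le\tfrac12 .\tag{10}$$

The layer is treated in four steps.

**Step 1: cutting.** A composition of an odd number of reflections has the form $z\mapsto s-z$, so it has one fixed point. Let $P$ consist of

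* the points $0$ and $d$, the endpoints of $L_j$, and the breakpoints of $g$ on $M_{j-1}$;
* all fixed points in $[0,d]$ of odd compositions of at most $2R$ reflections.

Let $C$ be given by Lemma 3. Call its points *cuts*, and call the components of $[0,d]\setminus C$ *cells*. Lift the cuts in $L_j$ one at a time.

Call cells $Q,Q'$ *adjacent* if some $\rho_i(Q)$ meets $Q'$. Each cell is adjacent to at most $n(2n+1)<D$ cells, so at most $D^a$ cells lie within distance $a$ of it.

Every $t_i/2$ is a cut, so $f(2x)$ is constant on each cell. By (7), there is then no conflict inside a cell. By Lemma 2, conflicts occur only between adjacent cells, and each point is in conflict with points of at most $n$ cells.

**Step 2: marking.** Run the marking procedure on the cells in $L_j$, with $\Delta_0=n$ and $T$ as above. Let $Y$ be the set of points set aside. These are the only free points that remain.

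**Step 3: coloring.** For $x\in Y$, let $A_k(x)$ be the set of cells that can be reached from $x$ by at most $k$ reflections, with all points visited lying in $Y$. Thus $A_0(x)$ consists of the cell of $x$.

Give each cell $\tau$ independent priorities, uniform on $[0,1]$. Let $\ell^\nu_k(x)$ be the cell of $A_k(x)$ whose $\nu$th priority is least. Take the lexicographically first pair $(\nu,k)$, with $1\le\nu\le\tau$ and $0\le k<R$, such that

$$\ell_k^\nu(x)=\ell_{k+1}^\nu(x).$$

Give $x$ the color $(\nu,k,e)$, where $e$ is the parity of the least $a$ with $\ell^\nu_k(x)\in A_a(x)$. If there is no such pair, then $x$ is *uncolored*. There are at most $2R\tau$ colors.

**Lemma 4** *If $x$ and $y=\rho_i(x)$ are colored points of $Y$, then their colors differ.*

**Proof.** Suppose that both have color $(\nu,k,e)$. We have $A_k(y)\subseteq A_{k+1}(x)$ and $A_k(x)\subseteq A_{k+1}(y)$. Hence $\ell_k^\nu(x)$ and $\ell_k^\nu(y)$ are the same cell $Q$.

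There are paths of reflections from $x$ to some $q\in Q$ and from $y$ to some $q'\in Q$ whose lengths are less than $R$ and have equal parity. Joining them through $\rho_i$ gives an odd composition of fewer than $2R$ reflections that maps $q$ to $q'$. Its fixed point $(q+q')/2$ lies in $Q$. But this point is a cut, a contradiction. $\square$

**Lemma 5** *A fixed point $x$ of a cell in $L_j$ belongs to $Y$ and is uncolored with probability at most $2^{1-\tau}$.*

**Proof.** We bound the probabilities of two cases.

*Case 1: $x\in Y$ and $|A_R(x)|>2^R$.* Since $2^R\ge\tau D^4$, we can greedily choose $\tau$ cells of $A_R(x)$ at pairwise distance at least 5. Thus, among the at most $(n+1)^R$ images of $x$ under at most $R$ reflections, there are $\tau$ points that lie in such cells and have all been set aside.

Fix such points, and fix for each the phase in which it is set aside. Degrees never increase, so the event of Lemma 1 must fail for each point in all $T$ rounds of its phase. Given the history, the events for different points in the same round depend on disjoint sets of marks. Hence this outcome has probability at most $(15/16)^{T\tau}$. Summing over the choices and using (10) bounds the probability of Case 1 by $2^{-\tau}$.

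*Case 2: $x\in Y$, $|A_R(x)|\le2^R$, and $x$ is uncolored.* Condition on the marks. Some $k<R$ satisfies $|A_{k+1}(x)|\le2|A_k(x)|$. Independently for each $\nu$, the least priority in $A_{k+1}(x)$ belongs to $A_k(x)$ with probability at least $1/2$. So $x$ is uncolored with probability at most $2^{-\tau}$. $\square$

To color all points at once, we use the following form of the theorem of Moser and Tardos [2010]. Suppose that finitely many events are determined by independent random variables. Suppose that each event has probability at most $p$ and shares variables with fewer than $s$ others, where $s\ge2$ and $\mathrm e\,ps\le1$. Then repeatedly resampling the variables of an event that occurs reaches an outcome in which none occurs. The expected number of resamplings is at most the number of events.

**Lemma 6** *The marks and priorities can be chosen so that every point of $Y$ is colored, using at most $|C|$ resamplings in expectation. In each cell, the set $Y$, the colors, and the lifted values together have fewer than $D^H$ breakpoints.*

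**Proof.** Put $C_0(Q)=\emptyset$. Obtain $C_{a+1}(Q)$ from $C_a(Q)$ by adding every $x\in Q$ for which some $\rho_i(x)$ is a cut or belongs to some $C_a(Q')$. These sets do not depend on the random choices. Lemma 3 and induction give $|C_a(Q)|+1\le D^a$.

Call a quantity attached to points *$a$-local* if, on each cell $Q$,

* it is constant on every component of $Q\setminus C_a(Q)$, and
* it depends only on the random choices of cells within distance $a$ of $Q$.

Pointwise operations preserve $a$-locality. So does taking the running maximum from the left within a cell. Composition with a reflection turns an $a$-local quantity into an $(a+1)$-local one, provided that its values at the cuts are not random.

After Step 1, the status of a point (lifted, active, or set aside) and the lifted values are 0-local. Suppose that they are $a$-local at some later time. All cuts in $L_j$ are lifted. Hence, on a cell in $L_j$, the function $h$ is the maximum of a fixed constant and the running maximum of the values lifted in that cell. On every other cell, and at every cut, $h$ is a fixed constant. By (9), $U$ is $(a+1)$-local.

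By Lemma 2, $x$ is in conflict with an active point of $Q'$ exactly when, for some $i$, we have $\rho_i(x)\in Q'$ and

$$U(x)+\max\{U(y):\ y\in Q'\text{ active},\ y\le\rho_i(x)\}>c_i .$$

Thus the set of cells counted in the degree of $x$ is $(a+2)$-local. So is the outcome of the next round or of the next setting aside.

Step 2 consists of $\Phi(T+1)+1$ such operations, and Step 3 involves $R$ more reflections. Hence $Y$, the colors, and the lifted values are $H$-local. This proves the statement about breakpoints.

For each cell $Q\subseteq L_j$, consider the event that $Q$ contains an uncolored point of $Y$. It can be tested at fewer than $2D^H$ fixed points. By Lemma 5, its probability is at most

$$2D^H\,2^{1-\tau}\le\tfrac14D^{-2H}.$$

It shares variables with fewer than $D^{2H}$ other such events. The theorem of Moser and Tardos applies. $\square$

**Step 4: finishing.** Fix an outcome as in Lemma 6. Add the points of all sets $C_H(Q)$ with $Q\subseteq L_j$ to the cuts, and lift the free ones among them one at a time. Then lift the remaining points of $Y$, one color class per round.

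**Proof of Theorem 5.** We first check that the color classes in Step 4 have no conflicts. Suppose that free points $x$ and $y$ of the same color are in conflict. Apply Lemma 2 to the interval between consecutive cuts of the enlarged set that contains $y$. Some $\rho_i(x)$ lies in this interval, so it belongs to $Y$ and has the color of $y$. This contradicts Lemma 4. Thus the four steps exhaust the layer in finitely many rounds.

Next we count breakpoints. Step 1 adds at most $(n+1)^{2R}+4$ points and then multiplies the count by at most $n+1$. Steps 2 and 3 multiply it by at most $D^H$. By (9), each of the $2R\tau=O(\log^5n)$ color rounds multiplies it by at most $n+1$. Altogether, a layer multiplies the number of breakpoints by $2^{O(\log^6n)}$.

The function $f$ takes at most $n$ values. By Proposition 2, $U=0$ beyond the first $\lceil\log(4n)\rceil$ layers, so we may set $g=0$ there. The final function therefore has $2^{O(\log^7n)}$ breakpoints. Theorem 2 gives its other properties.

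Every step, and the test after every resampling, takes a number of operations polynomial in $n$ and in this bound. The priorities are only compared, so their bits can be generated as needed. Lemma 6 now gives the expected running time. $\square$

All breakpoints produced are integer combinations of the numbers $t_i/2$ and the endpoints of the first $\lceil\log(4n)\rceil$ layers. All values are integer combinations of the numbers $c_i/2$. For rational data, the numbers in the computation therefore have polynomial length. Once $g$ has been constructed, each lifting coefficient is found by binary search with $O(\log^7n)$ comparisons.
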